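\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\head}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\first}{\mathit{first}}
\newcommand{\last}{\mathit{last}}
\newcommand{\ep}{\mathit{ends}}
\newcommand{\lev}{\mathit{lev}}
\newcommand{\out}{\mathit{out}}
\newcommand{\vis}{\mathit{vis}}
\newcommand{\Move}{\mathit{Move}}
\newcommand{\Upd}{\mathit{Upd}}
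\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fin}{\sqsubseteq}
\newcommand{\nfin}{\not\sqsubseteq}
\newcommand{\LK}{\ensuremath{\mathrm{CTL}^*\mathrm{K}}}
\newcommand{\LKD}{\ensuremath{\mathrm{CTL}^*\mathrm{K}\Delta}}
\newcommand{\LCD}{\ensuremath{\mathrm{CTL}^*\mathrm{C}\Delta}}

\title{Model Checking with Changing Observations:\\ From Knowledge Depth to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model checking of \LK{} with public changes of observation, on finite models and under synchronous perfect recall. Barri\`ere, Maubert, Murano and Rubin solved this problem in $k$-EXPTIME for knowledge depth $k$. Later work gives $(k-1)$-EXPSPACE for alternation depth $k$ and a fixed number of agents. We replace both depths with a parameter called rank, which uses the refinement order between observations. Rank never exceeds alternation depth, can be arbitrarily smaller, and also applies to formulas with common knowledge. We show that instances of finite rank $r\geq 1$ can be solved in $(r-1)$-EXPSPACE. Over the models that respect a given order, this bound is optimal for every nesting pattern of rank $r$, and every pattern of infinite rank is undecidable. In particular, for $m$ agents and $n$ linearly ordered observations, model checking is $(\min(m,n)-1)$-EXPSPACE-complete, with common knowledge and with no bound on the nesting of knowledge or of observation changes.
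\end{abstract}

\section{Introduction}

What an agent sees of a system may vary during a run, as when a user receives a new clearance or a sensor is switched off. To reason about such events, Barri\`ere, Maubert, Murano and Rubin~\cite{BMMR} added to the epistemic temporal logic \LK{} an operator $\Delta^o_a$, which publicly gives observation $o$ to agent $a$. Their main theorem is that, under synchronous perfect recall, model checking the resulting logic \LKD{} is in $k$-EXPTIME for formulas of knowledge depth $k$. This bound ignores how the observations relate to one another. Yet a higher clearance reveals all that a lower one does, and a set of sensors reveals all that its subsets do. We determine how such an order affects the cost of model checking.

The case of static observations has a long history~\cite{FHMV}. Van der Meyden and Shilov~\cite{MS} showed that model checking knowledge and linear time with perfect recall is nonelementary. With common knowledge it is undecidable, unless ``until'' is removed. Single-agent and broadcast systems can be checked in PSPACE~\cite{EGM}. The closest result to ours is due to Bozzelli, Maubert and Murano~\cite{BMM}: model checking \LK{} is $(k-1)$-EXPSPACE-complete for formulas of alternation depth $k\geq1$, where $0$-EXPSPACE means PSPACE. For a fixed number of agents, the reduction from \LKD{} to \LK{} in~\cite{BMMR} is polynomial and preserves alternation depth, so this bound carries over to \LKD. It is the best earlier bound that we know of. For logics with past operators, Cohen and Lomuscio~\cite{CL} obtain a speed-up by restricting the polarity of knowledge operators, and Bollig et al.~\cite{BFNZ} settle the case of alternation depth one.

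Ordered observations are a classic source of decidability in games~\cite{PR}. Bozianu, Dima and Enea~\cite{BDE} use comparable static observations to obtain a decidable fragment of the epistemic $\mu$-calculus. Berwanger, Mathew and van den Bogaard~\cite{BMB} solve games in which the order between players varies, provided that their information sets are linearly ordered always, or (for observable objectives) infinitely often. Observation change does not preserve such conditions. Once two agents exchange clearances, each may remember forever something that the other has missed. Nested knowledge then does not collapse, and common knowledge differs from the knowledge of either agent (Example~\ref{ex-zigzag}).

In this work we show that the order governs the complexity nonetheless. We add common knowledge to \LKD{} and define the \emph{rank} of a formula relative to an order on observations. Rank is at most alternation depth, and we prove that instances of finite rank $r\geq1$ can be model checked in $(r-1)$-EXPSPACE (Theorem~\ref{thm-upper}). We then fix an arbitrary order and an arbitrary pattern in which operators may be nested. If the pattern has finite rank $r\geq1$ we prove a matching lower bound, and if it has infinite rank we prove undecidability (Theorem~\ref{thm-class}). For $m$ agents and $n$ linearly ordered observations, the whole logic turns out to be $(\min(m,n)-1)$-EXPSPACE-complete (Corollary~\ref{cor-linear}). With two clearance levels, for instance, every formula can be checked in EXPSPACE, whereas the earlier bounds are towers that grow with the formula and do not cover common knowledge.

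Our method is to cut a history into segments on which observations are constant, and to summarise each segment separately. The order is lost on the whole history but holds on each segment. Our summaries adapt the $k$-trees of~\cite{Mey,MS}, and record the two ends of a segment as is customary in automata theory. Saving the last exponential by not building the state space follows~\cite{EGM,BMM}. The lower bounds use Stockmeyer's counters~\cite{Sto} and the idea that common knowledge can follow a computation~\cite{Mey,MS}.

\section{\LCD}

We recall the multi-agent logic of~\cite{BMMR}, to which we add common knowledge.

\subsection{Notation}

For a finite word $u=u_0\ldots u_n$ we let $|u|=n+1$, $\first(u)=u_0$, $\last(u)=u_n$ and $\ep(u)=(u_0,u_n)$. The prefix of a word $u$ ending at position $i$ is $u_{\leq i}$. We let $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. The class $k$-EXPSPACE consists of the problems solvable in space $\exp_k(\poly(n))$. Hardness refers to polynomial-time reductions.

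\subsection{Syntax}

Let $\Ag$ and $\Obs$ be nonempty finite sets of \emph{agents} and \emph{observations}. A \emph{group} is a nonempty set of agents.

\begin{definition}[Syntax]
History formulas $\varphi$ and path formulas $\psi$ are given by
\[
\varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \A\psi \mid \C_G\varphi \mid \Delta^o_a\varphi,
\qquad
\psi ::= \varphi \mid \neg\psi \mid \psi\wedge\psi \mid \X\psi \mid \psi\,\U\,\psi,
\]
with $p$ an atomic proposition, $G$ a group, $a\in\Ag$ and $o\in\Obs$. The formulas of \LCD{} are the history formulas.
\end{definition}

We write $\K_a$ for $\C_{\{a\}}$. The logic \LKD{} is the fragment in which all groups are singletons. We use the usual Boolean abbreviations, as well as $\E\psi=\neg\A\neg\psi$, $\mathsf F\psi=\top\,\U\,\psi$ and $\mathsf G\psi=\neg\mathsf F\neg\psi$. A formula $\Phi$ comes with a parse tree, and $|\Phi|$ is its number of nodes.

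\subsection{Semantics}

An \emph{assignment} is a map $\alpha:\Ag\to\Obs$. The assignment $\alpha[a\leftarrow o]$ maps $a$ to $o$ and agrees with $\alpha$ elsewhere.

\begin{definition}[Models]
A \emph{model} $M=(S,T,V,(\sim_o)_{o\in\Obs},s^\iota,\alpha^\iota)$ consists of a finite set of states $S$, a left-total relation $T\subseteq S\times S$, a labelling $V$ of states by finite sets of propositions, equivalence relations $\sim_o$ on $S$, an initial state $s^\iota$ and an initial assignment $\alpha^\iota$.
\end{definition}

A \emph{path} is an infinite sequence of states that follows $T$, and a \emph{history} is a nonempty finite one. As in~\cite{BMMR}, they may start in any state. For histories, $u\sim_o v$ means that $|u|=|v|$ and $u_n\sim_o v_n$ for all $n<|u|$.

\head{Observation records}
A \emph{record} $\rho$ is a finite sequence of triples $(a,o,n)$ with nondecreasing times $n$. Such a triple says that agent $a$ switched to $o$ at time $n$. (This merges the individual records of~\cite{BMMR} into one list.) Applying all the changes of $\rho$ to $\alpha^\iota$, in order, gives an assignment $\alpha^\rho$. Applying only those made before time $n$ gives $\alpha^\rho_{<n}$. The observations that $a$ uses at time $n$ form the set
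\[
\Omega_a(\rho,n)=\{\alpha^\rho_{<n}(a)\}\cup\{o\mid (a,o,n)\text{ occurs in }\rho\}.
\]
We let $h\approx^\rho_a g$ if $|h|=|g|$ and $h_n\sim_o g_n$ for all $n<|h|$ and $o\in\Omega_a(\rho,n)$. For a group $G$, the relation $\approx^\rho_G$ is the transitive closure of $\bigcup_{a\in G}\approx^\rho_a$. A \emph{situation} is a pair $(h,\rho)$ of a history and a record whose times are all less than $|h|$.

\begin{definition}[Natural semantics]
Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
h,\rho\models p &\text{if}& p\in V(\last(h)),\\
h,\rho\models \A\psi &\text{if}& \pi,|h|-1,\rho\models\psi\text{ for all paths $\pi$ with prefix $h$},\\
h,\rho\models \C_G\varphi &\text{if}& g,\rho\models\varphi\text{ for all }g\approx^\rho_G h,\\
h,\rho\models \Delta^o_a\varphi &\text{if}& h,\rho\cdot(a,o,|h|-1)\models\varphi,\\
\pi,n,\rho\models\varphi &\text{if}& \pi_{\leq n},\rho\models\varphi,\\
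\pi,n,\rho\models\X\psi &\text{if}& \pi,n+1,\rho\models\psi,\\
\pi,n,\rho\models\psi_1\U\psi_2 &\text{if}& \text{for some $j\geq n$, }\ \pi,j,\rho\models\psi_2\text{ and }\pi,i,\rho\models\psi_1\text{ for all }n\leq i<j.
\end{array}
\]
We write $M\models\Phi$ if $s^\iota,\varepsilon\models\Phi$, where $\varepsilon$ is the empty record.
\end{definition}

\begin{example}\label{ex-zigzag}
Let $S=\{0,\ldots,n\}$, with a loop on each state and a transition from each $i<n$ to $i+1$. Observation $\mathit{hi}$ distinguishes all states, and $\mathit{lo}$ distinguishes none. Initially $a$ has $\mathit{hi}$ and $b$ has $\mathit{lo}$. In $\Delta^{\mathit{lo}}_a\A\X\Delta^{\mathit{hi}}_b\varphi$, the formula $\varphi$ is evaluated on two-state histories, of which $a$ has seen the first state and $b$ the second. These histories form a line
\[
00\approx_a 01\approx_b 11\approx_a 12\approx_b\cdots\approx_b nn.
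\]
Although one observation refines the other, $2n$ alternating steps are needed to cross this common-knowledge class.
\end{example}

\subsection{Model-checking problem}

The problem is to decide whether $M\models\Phi$, for a formula $\Phi$ and an explicitly given model $M$. Unless we say that they are fixed, $\Ag$ and $\Obs$ are part of the input and count in the size $|M|$.

\section{Rank}\label{sec-rank}

Let $\fin$ be a preorder on $\Obs$, where $o\fin o'$ is read ``$o$ refines $o'$''. A model \emph{respects} $\fin$ if $o\fin o'$ implies ${\sim_o}\subseteq{\sim_{o'}}$. Every model respects equality, and also the preorder given by the actual inclusions between its relations.

An observation $c$ is \emph{coarsest} for a group $G$ under an assignment $\alpha$ if $c\in\alpha(G)$ and $\alpha(a)\fin c$ for all $a\in G$. Any two such observations refine each other. If there is one, we write $\max\alpha(G)$ for the first in some fixed enumeration of $\Obs$. In particular $\max\alpha(\{a\})=\alpha(a)$.

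\begin{definition}[Height]
Let $c_1\ldots c_n$ be a sequence of observations. The \emph{parent} of an index $j\geq1$ is the largest $i<j$ such that $c_i\nfin c_j$, or $0$ if there is none. We let $\lev(0)=0$, and $\lev(j)=1+\lev(i)$ where $i$ is the parent of $j$. The \emph{height} of the sequence is the largest of the \emph{levels} $\lev(0),\ldots,\lev(n)$.
\end{definition}

A \emph{pattern} is a finite word over the letters $\U$, $\C_G$ and $\Delta^o_a$. The pattern of a node of a formula lists the operators of these three kinds on the branch from the root to that node, inclusive. Boolean connectives, $\A$ and $\X$ are left out. The \emph{assignment at} a node, or at a position of a pattern, is obtained from $\alpha^\iota$ by applying the operators $\Delta^o_a$ that strictly precede it.

\begin{definition}[Rank]\label{def-rank}
Fix $\fin$ and $\alpha^\iota$. Consider an occurrence of $\U$ in a pattern. Let $\alpha$ be the assignment at this occurrence, and let $\C_{G_1},\ldots,\C_{G_n}$ be the knowledge letters after it. If every $c_j=\max\alpha(G_j)$ exists, the rank of the occurrence is the height of $c_1\ldots c_n$. Otherwise its rank is infinite.

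The \emph{rank} of a pattern is the largest rank of an occurrence of $\U$ in it, or $0$ if there is none. The rank of a formula is the largest rank of the pattern of one of its nodes.
\end{definition}

Note that all the $c_j$ are computed from the same $\alpha$. Changes made in the scope of an ``until'' play no part in the rank of that occurrence.

\begin{example}
Suppose that $\mathit{hi}$ strictly refines $\mathit{lo}$, and that initially $a$ has $\mathit{lo}$ and $b$ has $\mathit{hi}$. For $n\geq 1$ consider
\[
\A\mathsf G\,\Delta^{\mathit{hi}}_a\Delta^{\mathit{lo}}_b\,\A\mathsf F\,(\K_a\neg\K_b\neg)^n p.
\]
The outer ``until'' gives the sequence $(\mathit{lo}\,\mathit{hi})^n$, with levels $1,2,1,2,\ldots$ The inner one gives $(\mathit{hi}\,\mathit{lo})^n$, with levels $1,1,2,1,\ldots$ The rank is $2$ for every $n$. If $(\K_a\neg\K_b\neg)^n$ is replaced with $\C_{\{a,b\}}$, the rank is $1$.
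\end{example}

For a \LKD{} formula, list the agents of the knowledge operators along a branch, and divide the list into maximal blocks of equal agents. The \emph{alternation depth} is the largest number of blocks on a branch, and the \emph{knowledge depth} is the largest length of such a list.

\begin{proposition}\label{prop-depth}
For every $\fin$ and $\alpha^\iota$, the rank of a \LKD{} formula is at most its alternation depth.
\end{proposition}

\begin{proof}
Groups are singletons, so every $c_j$ exists. If $i\geq1$ is the parent of $j$ then $c_i\neq c_j$. The two operators therefore belong to different agents, and $i$ lies in an earlier block than $j$.
\end{proof}

\section{Alternative representation of situations}\label{sec-alt}

In this section we replace situations with descriptions whose size does not depend on the length of the history. Fix a model $M$ that respects $\fin$, and an integer $r\geq1$.

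\subsection{Segments}

\begin{definition}[Splits]
A \emph{split} of a situation $(h,\rho)$ consists of cut points $0=n_0\leq n_1\leq\dots\leq n_d=|h|-1$, with $d\geq1$, and assignments $\alpha_1,\ldots,\alpha_d$, such that $\alpha_d=\alpha^\rho$ and
\begin{equation}\label{eq-split}
\Omega_a(\rho,n)=\{\alpha_i(a)\mid n_{i-1}\leq n\leq n_i\}\qquad\text{for all $a\in\Ag$ and $n<|h|$}.
\end{equation}
The $i$-th \emph{segment} of a history $g$ of length $|h|$ is $g^i=g_{n_{i-1}}\ldots g_{n_i}$.
\end{definition}

Consecutive segments share one state. A split of $(h,\rho)$ is also a split of $(g,\rho)$ whenever $|g|=|h|$.

\begin{lemma}\label{lem-split}
Consider a split of $(h,\rho)$.
\begin{enumerate}
\item[(a)] For histories $g,g'$ of length $|h|$, we have $g\approx^\rho_a g'$ iff $g^i\sim_{\alpha_i(a)}g'^i$ for all $i$.
\item[(b)] Histories $v^1,\ldots,v^d$ with $|v^i|=|h^i|$ for all $i$, and $\last(v^i)=\first(v^{i+1})$ for $i<d$, are the segments of a history of length $|h|$.
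\item[(c)] If $h$ is a prefix of $h'$, possibly equal to it, then adding the cut point $|h'|-1$ with assignment $\alpha_d$ gives a split of $(h',\rho)$.
\item[(d)] Adding the cut point $|h|-1$ with assignment $\alpha_d[a\leftarrow o]$ gives a split of $(h,\rho\cdot(a,o,|h|-1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (a) follows from~\eqref{eq-split}. For (b), glue the $v^i$ at their shared states. For (c) and (d), note that $\alpha_d(b)$ is already in $\Omega_b(\rho,|h|-1)$ for every agent $b$. In (c), the right side of~\eqref{eq-split} is thus unchanged for $n<|h|$, and both sides equal $\{\alpha^\rho(a)\}$ for $n\geq|h|$. In (d), the only change on either side is the addition of $o$ for agent $a$ at time $|h|-1$.
\end{proof}

\subsection{Summaries of a segment}

\head{$k$-trees}
We enrich the $k$-trees of~\cite{Mey,MS} with first states, which allow us to glue segments, and with \emph{links}, which serve for common knowledge. For a history $u$, the \emph{$k$-tree} $\tau^k(u)$ and the \emph{$o$-views} $W^k_o(u)$ are defined by
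\[
\tau^k(u)=\langle\ep(u),(W^k_o(u))_{o\in\Obs}\rangle,\qquad
W^0_o(u)=\emptyset,\qquad
W^{k+1}_o(u)=\langle F,(L_{o'})_{o'\in\Obs}\rangle,
\]
where the \emph{forest} $F$ and the sets of links $L_{o'}$ are
\[
F=\{\tau^k(v)\mid u\sim_o v\},\qquad
L_{o'}=\{(\ep(v),\ep(v'))\mid u\sim_o v\sim_{o'}v'\}.
\]
Since $\sim_o$ is an equivalence relation,
\begin{equation}\label{eq-inv}
u\sim_o v\quad\text{implies}\quad W^k_o(u)=W^k_o(v).
\end{equation}

We call any object of this shape a $k$-tree, whether or not it comes from a history. With sets written as characteristic vectors, a $k$-tree takes $\beta_k$ bits, where
\[
\beta_0=2\lceil\log_2|S|\rceil,\qquad \beta_{k+1}=\beta_0+|\Obs|\,(2^{\beta_k}+|\Obs|\,|S|^4).
\]
Thus $\beta_1$ is polynomial in $|M|$, and $\beta_k\leq\exp_{k-1}(\poly(|M|))$ for each fixed $k\geq1$.

\begin{lemma}\label{lem-update}
For fixed $k$, one can compute $\tau^k(s)$ from a state $s$, and $\tau^k(us)$ from $\tau^k(u)$ and a successor $s$ of $\last(u)$, in time polynomial in $|M|+\beta_k$.
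\end{lemma}

\begin{proof}
The ends are immediate, which settles $k=0$. Let $k\geq1$. The $o$-view of $\tau^k(s)$ has forest $\{\tau^{k-1}(z)\mid s\sim_o z\}$ and links $L_{o'}=\{((z,z),(z',z'))\mid s\sim_o z\sim_{o'}z'\}$.

Define $\Upd^k(t,s)$ by changing the last state of $t$ to $s$, and replacing the forest $F$ and the links $L_{o'}$ of each $o$-view with
\begin{gather*}
\{\Upd^{k-1}(t',z)\mid t'\in F,\ \last(t')\,T\,z,\ s\sim_o z\},\\
\{((x,z),(x',z'))\mid ((x,y),(x',y'))\in L_{o'},\ y\,T\,z,\ y'\,T\,z',\ s\sim_o z\sim_{o'}z'\}.
\end{gather*}
The histories equivalent to $us$ under $\sim_o$ are exactly the $vz$ with $u\sim_o v$, $\last(v)\,T\,z$ and $s\sim_o z$. Using this once for forests and twice for links, we get $\Upd^k(\tau^k(u),s)=\tau^k(us)$ by induction on $k$. A call at depth $k$ makes at most $|S|\,\beta_k$ calls at depth $k-1$, which gives the time bound.
\end{proof}

\head{Budgets}
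With ordinary $k$-trees, moving to an indistinguishable history lowers the depth of all views. By~\eqref{eq-inv}, however, a move along $\sim_c$ leaves intact the $o$-views with $c\fin o$. We therefore let each view have its own depth.

A \emph{budget} is a map $f:\Obs\to\{0,\ldots,r\}$. The \emph{summary} of $u$ with budget $f$ is
\[
\sigma_f(u)=\langle\ep(u),f,(W^{f(o)}_o(u))_{o\in\Obs}\rangle.
\]
We write $\mathbf r$ for the constant budget $r$, and identify $\sigma_{\mathbf r}(u)$ with $\tau^r(u)$. When $f(c)\geq1$, we define a budget $f/c$ by
\[
(f/c)(o)=\begin{cases}f(o)&\text{if }c\fin o,\\ f(c)-1&\text{otherwise.}\end{cases}
\]
Let $x$ be a summary with budget $f$, and $t$ a tree in the forest of its $c$-view. The summary $\Move(x,c,t)$ has the ends of $t$ and the budget $f/c$. Its $o$-view is that of $x$ if $c\fin o$, and that of $t$ otherwise.

\begin{lemma}\label{lem-move}
If $f(c)\geq1$ and $u\sim_c v$, then $\Move(\sigma_f(u),c,\tau^{f(c)-1}(v))=\sigma_{f/c}(v)$.
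\end{lemma}

\begin{proof}
If $c\fin o$ then $u\sim_o v$, because $M$ respects $\fin$. Hence $W^{f(o)}_o(u)=W^{f(o)}_o(v)$ by~\eqref{eq-inv}. The other components agree by definition.
\end{proof}

The next lemma is the reason for our definition of height.

\begin{lemma}\label{lem-budget}
If $c_1\ldots c_n$ has height at most $r$, then the budgets $f_0=\mathbf r$ and $f_j=f_{j-1}/c_j$, for $1\leq j\leq n$, are all defined.
\end{lemma}

\begin{proof}
We show by induction that $f_j$ is defined and $f_j(o)=r-\lev(i)$, where $i$ is the largest index in $\{1,\ldots,j\}$ with $c_i\nfin o$, or $0$ if there is none. This is clear for $j=0$. If it holds for $j-1$, then $f_{j-1}(c_j)$ is $r$ minus the level of the parent of $j$. So $f_{j-1}(c_j)=r-\lev(j)+1\geq1$, and $f_j$ is defined. If $c_j\fin o$, neither the index $i$ nor the value at $o$ changes. Otherwise $i$ becomes $j$, and $f_j(o)=f_{j-1}(c_j)-1=r-\lev(j)$.
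\end{proof}

\subsection{Configurations}

\begin{definition}[Configurations]
A \emph{configuration} is a list $\kappa=(x_1,\alpha_1)\cdots(x_d,\alpha_d)$, where each $x_i$ is a history or a summary, and each $\alpha_i$ is an assignment. It \emph{describes} $(h,\rho)$ if this situation has a split with assignments $\alpha_1,\ldots,\alpha_d$ such that each $x_i$ is either $h^i$ or a summary $\sigma_{f_i}(h^i)$. We write $\last(\kappa)$ for the last state of $x_d$.
\end{definition}

We now compute the effect of $\C_G$ on $\kappa$. Let $J$ be the set of indices $i$ such that $x_i$ is a summary, and let $f_i$ be its budget. The group $G$ is \emph{enabled} in $\kappa$ if, for all $i\in J$, the observation $c_i=\max\alpha_i(G)$ exists and $f_i(c_i)\geq1$. Assume that this is so. The agent who holds $c_i$ may depend on $i$.

\head{Outlines}
An \emph{outline} is a tuple $e=(e_1,\ldots,e_d)$ in which $e_i$ is a pair of states for $i\in J$ and a history of length $|x_i|$ for $i\notin J$, and in which the last state of each component is the first state of the next. We draw an edge from an outline $e$ to an outline $e'$ if there is an agent $a\in G$ such that
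\begin{itemize}
\item for all $i\notin J$, $e_i\sim_{\alpha_i(a)}e'_i$, and
\item for all $i\in J$, the pair $(e_i,e'_i)$ belongs to the set $L_{\alpha_i(a)}$ of the $c_i$-view of $x_i$.
\end{itemize}
When $\kappa$ describes $(h,\rho)$ through a given split, every history $g$ of length $|h|$ has an outline $\out(g)$. Its components are $\ep(g^i)$ for $i\in J$ and $g^i$ for $i\notin J$.

\begin{lemma}\label{lem-common}
Suppose that $\kappa$ describes $(h,\rho)$ and that $G$ is enabled in $\kappa$. Let $Z$ be the set of histories $g$ of length $|h|$ such that $g^i\sim_{c_i}h^i$ for all $i\in J$. Then $g\approx^\rho_G h$ iff $g\in Z$ and $\out(g)$ is reachable from $\out(h)$.
\end{lemma}

\begin{proof}
We establish three facts.

(1) \emph{$Z$ contains $h$ and is closed under $\approx^\rho_a$ for each $a\in G$.} This follows from Lemma~\ref{lem-split}(a), since $\alpha_i(a)\fin c_i$ for all $i\in J$.

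(2) \emph{There is an edge from $e$ to $e'$ iff $e=\out(g)$ and $e'=\out(g')$ for some $g,g'\in Z$ and $a\in G$ with $g\approx^\rho_a g'$.} Given $g$, $g'$ and $a$, Lemma~\ref{lem-split}(a) yields $g^i\sim_{\alpha_i(a)}g'^i$ for all $i$. For $i\in J$ we also have $h^i\sim_{c_i}g^i$, so the required links are present. Conversely, let $a$ witness an edge. For $i\in J$, the link $(e_i,e'_i)$ provides histories $v^i,v'^i$ with these ends and $h^i\sim_{c_i}v^i\sim_{\alpha_i(a)}v'^i$. For $i\notin J$, let $v^i=e_i$ and $v'^i=e'_i$. As $e$ and $e'$ are outlines, Lemma~\ref{lem-split}(b) glues these into histories $g$ and $g'$. We have $g\in Z$ and $g\approx^\rho_a g'$, and $g'\in Z$ by (1).

(3) \emph{If $g,g'\in Z$ have the same outline, then $g\approx^\rho_G g'$.} They can differ only on segments with $i\in J$, and there $\ep(g^i)=\ep(g'^i)$ and $g^i\sim_{c_i}g'^i$. Replace these segments of $g$ with those of $g'$, one at a time. By Lemma~\ref{lem-split}(b), each replacement gives a history. By Lemma~\ref{lem-split}(a), replacing segment $i$ is a step of $\approx^\rho_a$, where $a\in G$ is an agent with $\alpha_i(a)=c_i$.

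If $g\approx^\rho_G h$, then by (1) a chain of individual steps from $h$ to $g$ stays in $Z$, and by (2) its outlines form a path. Conversely, take $g\in Z$ and a path from $\out(h)$ to $\out(g)$. By (2), each edge is realised by two histories of $Z$ that are related by $\approx^\rho_G$. By (3), these pairs are connected to one another, the first to $h$ and the last to $g$. If the path has no edge, (3) applies directly.
\end{proof}

\head{Successors}
Choose a tree $t_i$ in the forest of the $c_i$-view of $x_i$ for each $i\in J$, and a history $t_i$ of length $|x_i|$ for each $i\notin J$. In $(x_1,\ldots,x_d)$ and $(t_1,\ldots,t_d)$, replace the components indexed by $J$ with their ends. The choice is \emph{admissible} if the two resulting tuples are outlines and the second is reachable from the first. An admissible choice defines a \emph{$G$-successor} of $\kappa$, in which the assignments are unchanged and $x_i$ becomes $\Move(x_i,c_i,t_i)$ for $i\in J$ and $t_i$ for $i\notin J$.

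\begin{proposition}\label{prop-succ}
Suppose that $\kappa$ describes $(h,\rho)$ and that $G$ is enabled in $\kappa$. Then every $G$-successor of $\kappa$ describes a situation $(g,\rho)$ with $g\approx^\rho_G h$, and every such situation is described by a $G$-successor of $\kappa$.
\end{proposition}

\begin{proof}
Take an admissible choice. For $i\in J$ there is $v^i\sim_{c_i}h^i$ with $t_i=\tau^{f_i(c_i)-1}(v^i)$. For $i\notin J$ let $v^i=t_i$. These are the segments of a history $g\in Z$ whose outline is reachable from $\out(h)$. Lemma~\ref{lem-common} gives $g\approx^\rho_G h$, and by Lemma~\ref{lem-move} the successor describes $(g,\rho)$.

Conversely, let $g\approx^\rho_G h$. Choose $t_i=\tau^{f_i(c_i)-1}(g^i)$ for $i\in J$ and $t_i=g^i$ for $i\notin J$. By Lemma~\ref{lem-common} the trees lie in the required forests and the choice is admissible. By Lemma~\ref{lem-move} its successor describes $(g,\rho)$.
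\end{proof}

\section{Model checking \LCD}\label{sec-mc}

We now use configurations to prove our upper bound.

\begin{theorem}\label{thm-upper}
Fix $r\geq1$. Given a preorder $\fin$, a model $M$ that respects it, and a \LCD{} formula $\Phi$ of rank at most $r$, one can decide whether $M\models\Phi$ in space
\[
\poly(|\Phi|)\cdot\exp_{r-1}(\poly(|M|)),
\]
hence in $(r-1)$-EXPSPACE. Agents and observations are part of the input, and the procedure is uniform in $r$.
\end{theorem}

By Proposition~\ref{prop-depth}, this implies the $k$-EXPTIME bound of~\cite{BMMR} and the $(k-1)$-EXPSPACE bound obtained from~\cite{BMM}.

\head{Augmented model}
For a history $u$, let $z(u)=u$ if $|u|\leq|\Phi|$, and $z(u)=\tau^r(u)$ otherwise. By Lemma~\ref{lem-update}, $z(us)$ can be computed from $z(u)$ and $s$. When $|u|=|\Phi|$, this is done by iterating the update along $us$.

Let $\widehat M$ be the graph whose vertices are all histories of length at most $|\Phi|$ and all $r$-trees. A vertex has one outgoing edge for each $T$-successor $s$ of its last state, leading to the result of the computation above. The infinite paths of $\widehat M$ from a one-state history $s$ are exactly the sequences $(z(\pi_{\leq n}))_{n\geq0}$, for $\pi$ a path of $M$ from $s$. This graph is never stored.

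\head{Model-checking procedure}
We define $\textsc{Check}(\kappa,\varphi)$, where $\varphi$ is a history-formula node of $\Phi$ and $\kappa$ is a configuration. Let $s=\last(\kappa)$ and let $\alpha$ be the last assignment of $\kappa$.
\begin{itemize}
\item If $\varphi=p$, test whether $p\in V(s)$. Boolean connectives are evaluated recursively.
\item If $\varphi=\Delta^o_a\varphi'$, return $\textsc{Check}(\kappa\cdot(s,\alpha[a\leftarrow o]),\varphi')$.
\item If $\varphi=\C_G\varphi'$, return true iff $\textsc{Check}(\kappa',\varphi')$ is true for all $G$-successors $\kappa'$ of $\kappa$.
\item If $\varphi=\A\psi$, view $\psi$ as an LTL formula whose atoms are its outermost history-formula nodes, distinct nodes being distinct atoms. An atom is \emph{deep} if it lies under some $\U$ of $\psi$, and \emph{shallow} otherwise. At a vertex $z$ of $\widehat M$, give the atom $\chi$ the value $\textsc{Check}(\kappa\cdot(z,\alpha),\chi)$, with one exception: if $\chi$ is shallow and $z$ is a tree, its value is false and no call is made. Return true iff all infinite paths of $\widehat M$ from $s$ satisfy $\psi$.
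\end{itemize}
The main call is $\textsc{Check}((s^\iota,\alpha^\iota),\Phi)$.

\head{Algorithm correctness}
We first show that budgets never run out.

\begin{lemma}\label{lem-enabled}
In every call $\textsc{Check}(\kappa,\C_G\varphi')$ that arises from the main call, $G$ is enabled in $\kappa$.
\end{lemma}

\begin{proof}
We maintain two invariants for a call $\textsc{Check}(\kappa,\varphi)$. The first is that the last assignment of $\kappa$ is the assignment at $\varphi$, which is clear from the rules. The second is that for each entry $(x_i,\alpha_i)$ of $\kappa$ that holds a summary, there is a $\U$-node $y$ above $\varphi$ such that $\alpha_i$ is the assignment at $y$ and $x_i$ has budget
\[
\mathbf r/\max\alpha_i(G_1)/\cdots/\max\alpha_i(G_n),
\]
where $\C_{G_1},\ldots,\C_{G_n}$ are the knowledge operators strictly between $y$ and $\varphi$.

A summary is appended only in a call on a deep atom of some $\A\psi$, and it has budget $\mathbf r$. Any $\U$-node of $\psi$ above this atom can serve as $y$, since no $\C$ or $\Delta$ lies strictly between $\A\psi$ and the atom. Existing summaries change only when $\varphi=\C_G\varphi'$. In that case the occurrence $y$ has rank at most $r$ in the pattern of $\varphi$. So $\max\alpha_i(G)$ exists, and the sequence $\max\alpha_i(G_1),\ldots,\max\alpha_i(G_n),\max\alpha_i(G)$ has height at most $r$. Lemma~\ref{lem-budget}, applied to each summary, shows that $G$ is enabled. The definition of $\Move$ then gives the invariant for the calls on $\varphi'$.
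\end{proof}

This proof does not assume that the summaries come from actual histories.

\begin{proposition}\label{prop-correct}
If the call $\textsc{Check}(\kappa,\varphi)$ arises and $\kappa$ describes $(h,\rho)$, then it returns true iff $h,\rho\models\varphi$.
\end{proposition}

\begin{proof}
We use induction on $\varphi$. Atomic and Boolean cases are immediate. The case of $\Delta^o_a$ follows from Lemma~\ref{lem-split}(d), and that of $\C_G$ from Lemma~\ref{lem-enabled} and Proposition~\ref{prop-succ}.

Let $\varphi=\A\psi$. The paths with prefix $h$ are the $h\pi_1\pi_2\ldots$, where $\pi$ is a path from $s=\last(h)$. Fix such a $\pi$. By Lemma~\ref{lem-split}(c), the configuration $\kappa\cdot(z(\pi_{\leq n}),\alpha)$ describes $(h\pi_1\ldots\pi_n,\rho)$ for all $n\geq0$. By induction, along the corresponding path of $\widehat M$, deep atoms have their correct value at all positions, and shallow atoms at all positions $n<|\Phi|$. A shallow atom lies under no $\U$ of $\psi$. Its value therefore matters at one position only, namely the number of operators $\X$ above it in $\psi$, which is less than $|\Phi|$. So the path of $\widehat M$ satisfies $\psi$ iff $h\pi_1\pi_2\ldots,|h|-1,\rho\models\psi$.
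\end{proof}

The configuration $(s^\iota,\alpha^\iota)$ describes $(s^\iota,\varepsilon)$, so the main call decides whether $M\models\Phi$.

\head{Complexity analysis}
We use two standard results. First, the words that violate an LTL formula are accepted by a B\"uchi automaton whose states have polynomial size, and whose initial states, accepting states and transitions can be recognised in polynomial space~\cite{VW}. Second, reachability in a graph with $b$-bit vertices can be decided in space $O(b^2)$ plus the space for one edge test~\cite{Sav}.

Let $B=|\Phi|+|M|+\beta_r$. Each call appends at most one entry to its configuration, and each entry holds a summary or a history of length at most $|\Phi|$. Configurations therefore take $\poly(B)$ bits.

For $\C_G$, we enumerate the choices $(t_1,\ldots,t_d)$ and test admissibility by reachability among outlines. For $\A\psi$, we search the product of $\widehat M$ with the B\"uchi automaton for a reachable accepting vertex that lies on a cycle, recomputing the values of atoms at each edge test. This search may inspect trees that are not of the form $z(u)$ for a history $u$ from $s$. Calls on these trees are well defined by Lemma~\ref{lem-enabled} and obey the same size bounds. Their answers do not affect the result, because these vertices are unreachable from $s$.

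In all cases a call uses $\poly(B)$ space in addition to one recursive call at a time. The recursion depth is at most $|\Phi|$, so the total space is $\poly(B)$. Since $\beta_r\leq\exp_{r-1}(\poly(|M|))$, Theorem~\ref{thm-upper} follows.

\section{Lower bounds}\label{sec-lower}

In this section we show that rank cannot be improved on any pattern of positive rank. Fix $\Ag$, $\Obs$, $\fin$ and $\alpha^\iota$. A formula \emph{follows} a nonempty set $P$ of patterns if the pattern of each of its nodes is a prefix of a member of $P$. Let $\mathrm{MC}(P)$ be the model-checking problem restricted to formulas that follow $P$, and to models that have initial assignment $\alpha^\iota$ and respect $\fin$. We treat these restrictions as a promise on the input.

\subsection{Track models}

Both reductions use the same kind of model. Take alphabets $\Gamma_1,\ldots,\Gamma_n$ and a complete deterministic finite automaton (DFA) over $\Gamma=\Gamma_1\times\dots\times\Gamma_n$, with initial state $q_0$ and transition function $\delta$. A word over $\Gamma$ has $n$ components, which we call \emph{tracks}. Take also sets $\vis(o)\subseteq\{1,\ldots,n\}$ of visible tracks, such that $o\fin o'$ implies $\vis(o')\subseteq\vis(o)$.

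The \emph{track model} has four kinds of states: the initial state $s^\iota$, letter states $(\gamma,q)$ with $\gamma\in\Gamma$ and $q$ a state of the DFA, end states $(\$,q)$ with $q$ accepting, and a sink with a loop. The other transitions are
\[
s^\iota\to(\gamma,\delta(q_0,\gamma)),\qquad
(\gamma,q)\to(\gamma',\delta(q,\gamma')),\qquad
(\gamma,q)\to(\$,q)\to\text{sink}\quad(q\text{ accepting}).
\]
Two states are related by $\sim_o$ if they are of the same kind and, in the case of letter states, their letters agree on the tracks in $\vis(o)$. This model respects $\fin$. The proposition $\mathit{end}$ holds exactly in the end states. Other propositions will be attached to $(\$,q)$ according to $q$.

A history is \emph{complete} if it leads from $s^\iota$ to an end state. We identify complete histories with the nonempty words accepted by the DFA. A situation $(h,\rho)$ is \emph{$\alpha$-complete} if $h$ is complete, all changes in $\rho$ occur at time $0$ or $|h|-1$, and those at time $0$ produce the assignment $\alpha$. Under every observation, $s^\iota$ is alone in its class and the end states form one class. In an $\alpha$-complete situation we therefore have
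\begin{equation}\label{eq-track}
g\approx^\rho_a h\quad\text{iff}\quad g\text{ is complete, $|g|=|h|$, and $g$ agrees with $h$ on }\vis(\alpha(a)).
\end{equation}
In particular, changes at the last instant have no effect on these relations.

For a pattern $v$ and a formula $\varphi$, let $v[\varphi]$ be the formula obtained by writing the letters of $v$ in front of $\varphi$, where the letter $\U$ stands for the operator $\A(\bot\,\U\,\cdot)$. This operator does not change the truth value of its argument. Neither does $\C_G$ at the one-state history $s^\iota$. Hence
\begin{equation}\label{eq-start}
M\models v[\E\mathsf F(\mathit{end}\wedge\theta)]\quad\text{iff}\quad h,\rho_v\models\theta\text{ for some complete history }h,
\end{equation}
where $\rho_v$ lists the changes of $v$, all at time $0$.

\subsection{Patterns of finite rank}

We reduce from the following problem. The lemma is a form of Stockmeyer's classic construction~\cite{Sto}, and we prove it in Appendix~\ref{app}.

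\begin{lemma}\label{lem-words}
Let $r\geq1$ and let $\mathcal L$ be in $(r-1)$-EXPSPACE. There are alphabets $\Lambda_1,\ldots,\Lambda_{r+1}$ and a polynomial-time map from inputs to DFAs $\mathcal D$ over $\Lambda_1\times\dots\times\Lambda_{r+1}$ such that an input is in $\mathcal L$ iff, for some $\ell\geq1$,
\[
\exists x_1\in\Lambda_1^\ell\ \forall x_2\in\Lambda_2^\ell\ \cdots\ Q\,x_{r+1}\in\Lambda_{r+1}^\ell:\quad\mathcal D\text{ accepts }(x_1,\ldots,x_{r+1}),
\]
where the quantifiers alternate.
\end{lemma}

\begin{proposition}\label{prop-hard}
If a pattern $w$ has finite rank $r\geq1$, then $\mathrm{MC}(\{w\})$ is $(r-1)$-EXPSPACE-hard, already for one fixed formula.
\end{proposition}

\begin{proof}
Choose an occurrence of $\U$ of rank $r$ in $w$, and let $\alpha$, $G_j$ and $c_j$ be as in Definition~\ref{def-rank}. Following parents from an index of level $r$ gives indices $0=j_0<j_1<\dots<j_r$, each the parent of the next. Let $b_t=c_{j_t}$. By the definition of parents,
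\begin{equation}\label{eq-chain}
b_t\nfin b_{t+1}\quad(1\leq t<r),\qquad\qquad c_j\fin b_t\quad(j_{t-1}<j\leq j_t).
\end{equation}
The pattern $w$ has a prefix $v_0\,\U\,v_1\cdots v_r$, where the displayed $\U$ is the chosen occurrence and, for $t\geq1$, the word $v_t$ ends with the $j_t$-th knowledge letter after it.

\emph{The model.} Let $\mathcal D$ be given by Lemma~\ref{lem-words}. We use $r+1$ tracks, with $\Gamma_t=\Lambda_1\times\dots\times\Lambda_t$, so that track $t$ holds a tuple of $t$ words. Let
\[
\vis(o)=\{t\in\{1,\ldots,r\}\mid o\fin b_t\}.
\]
Transitivity of $\fin$ gives the condition required of $\vis$. By~\eqref{eq-chain}, and since track $r+1$ is never visible, we have $t\in\vis(b_t)$ and $t+1\notin\vis(b_t)$ for all $1\leq t\leq r$.

The DFA of the track model accepts every word. It runs $\mathcal D$ on track $r+1$, and remembers for each $t\leq r$ whether track $t$ equals the first $t$ components of track $t+1$. In end states, the proposition $\mathit{acc}$ says that $\mathcal D$ accepts, and $\mathit{ok}_t$ says that the $t$-th equality holds. As $r$ and the alphabets are fixed, the model is built in polynomial time.

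\emph{The formula.} Let $\theta_{r+1}$ be $\mathit{acc}$ if $r$ is even and $\neg\mathit{acc}$ if $r$ is odd, and let
\[
\theta_t=v_t[\mathit{ok}_t\to\neg\theta_{t+1}]\quad(1\leq t\leq r),\qquad
\Phi=v_0[\E\mathsf F(\mathit{end}\wedge\theta_1)].
\]
The formula $\Phi$ follows $\{w\}$ and does not depend on $\mathcal L$ or on the input.

\emph{Correctness.} Let $R_{r+1}(x_1,\ldots,x_{r+1})$ say that $\mathcal D$ accepts if $r$ is even, and that it rejects if $r$ is odd. Let $R_t(x_1,\ldots,x_t)$ be $\forall x_{t+1}\,\neg R_{t+1}(x_1,\ldots,x_{t+1})$, where all words have the same length. Then $\exists x_1R_1(x_1)$ is the condition of Lemma~\ref{lem-words}. We claim that $\theta_t$ holds in an $\alpha$-complete situation $(h,\rho)$ iff track $t$ of $h$ satisfies $R_t$.

This is clear for $t=r+1$. Let $t\leq r$ and assume it for $t+1$. By~\eqref{eq-track}, the relation of a member of $G_j$ who has observation $c_j$ under $\alpha$ contains the relations of all other members. Hence $\C_{G_j}$ ranges over the complete histories of the same length that agree with the current one on $\vis(c_j)$. By~\eqref{eq-chain}, all the equivalence relations used in $v_t$ are contained in the last one, which is agreement on $\vis(b_t)$. Their composition is thus equal to the last one. The other letters of $v_t$ keep the history unchanged and the situation $\alpha$-complete.

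So $\theta_t$ holds iff, for every complete $g$ of length $|h|$ that agrees with $h$ on $\vis(b_t)$ and satisfies $\mathit{ok}_t$, track $t+1$ of $g$ violates $R_{t+1}$. Let $(x_1,\ldots,x_t)$ be track $t$ of $h$. Since $t\in\vis(b_t)$, track $t+1$ of such a $g$ has the form $(x_1,\ldots,x_t,x_{t+1})$. Since $t+1\notin\vis(b_t)$, every $x_{t+1}$ occurs, as we may modify track $t+1$ of $h$ alone. This proves the claim. We conclude by the case $t=1$ and~\eqref{eq-start}.
\end{proof}

\subsection{Patterns of infinite rank}

\begin{proposition}\label{prop-undec}
If a pattern $w$ has infinite rank, then $\mathrm{MC}(\{w\})$ is undecidable, already for one fixed formula.
\end{proposition}

\begin{proof}
The pattern has a prefix $v_0\,\U\,v_1\,\C_G$ such that $\max\alpha(G)$ does not exist, where $\alpha$ is the assignment at the displayed $\U$. The finite set $\alpha(G)$ then has two incomparable maximal elements $o_1$ and $o_2$, and none of its elements is above both. We use two tracks. Track $1$ is visible to $o$ iff $o_2\nfin o$, and track $2$ is visible to $o$ iff $o_1\nfin o$. This meets the condition on $\vis$. Moreover $\vis(o_1)=\{1\}$, $\vis(o_2)=\{2\}$, and every observation in $\alpha(G)$ sees at least one track.

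Take a deterministic Turing machine with a one-way infinite tape. Write its configurations on $\ell$ cells as words of length $\ell$, with the control state attached to the scanned cell. Halting configurations have no successor. Let the DFA accept the pairs $(x,y)$ of configurations of equal length such that $y=x$ or $y$ is the successor of $x$. Its state also determines two propositions: $\mathit{init}$ says that $x$ is the initial configuration on a blank tape, and $\mathit{halt}$ says that $x$ is halting.

In an $\alpha$-complete situation, $(x,y)\approx^\rho_G(x',y')$ iff $x$ and $x'$ are connected in the undirected successor graph on configurations of that length. Indeed, by~\eqref{eq-track}, a step of a member of $G$ preserves one of the two tracks, and so preserves the component. Conversely, $o_1$ relates $(x,y)$ to $(x,x)$, and $o_2$ relates $(x,y)$ to $(y,y)$.

The machine is deterministic, so a configuration that has a successor leads to a halting one iff its successor does. It follows that $\theta=\mathit{init}\wedge\neg\C_G\neg\mathit{halt}$ holds in some $\alpha$-complete situation iff the machine halts on the blank tape. Now let
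\[
\Phi=v_0\big[\E\mathsf F(\mathit{end}\wedge\neg v_1[\neg\theta])\big],
\]
which follows $\{w\}$ and does not depend on the machine. By~\eqref{eq-track}, the operators of $v_1$ lead only to $\alpha$-complete situations, in which the truth of $\theta$ depends only on the history. Their relations on histories are reflexive. Thus $\neg v_1[\neg\theta]$ holds at some complete history iff $\theta$ does. By~\eqref{eq-start}, $M\models\Phi$ iff the machine halts.
\end{proof}

\subsection{Classification}

Combining the two propositions with Theorem~\ref{thm-upper} gives the following result.

\begin{theorem}\label{thm-class}
Fix $\Ag$, $\Obs$, $\fin$ and $\alpha^\iota$, and let $P$ be a nonempty set of patterns.
\begin{enumerate}
\item If all patterns in $P$ have rank $0$, then $\mathrm{MC}(P)$ is in PSPACE.
\item If their ranks have a finite maximum $r\geq1$, then $\mathrm{MC}(P)$ is $(r-1)$-EXPSPACE-complete.
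\item If their ranks are finite but unbounded, then $\mathrm{MC}(P)$ is decidable and not elementary.
\item If some pattern in $P$ has infinite rank, then $\mathrm{MC}(P)$ is undecidable.
\end{enumerate}
In cases 2 and 4 the lower bound holds for a fixed formula.
\end{theorem}

\begin{proof}
The level of an index does not depend on later indices, so taking a prefix of a pattern cannot increase its rank. The upper bounds thus follow from Theorem~\ref{thm-upper}, where in case 3 we first compute the rank of the input formula. The lower bounds in cases 2 and 4 are Propositions~\ref{prop-hard} and~\ref{prop-undec}. In case 3 the problem is $k$-EXPSPACE-hard for every $k$, so it is not elementary by the space hierarchy theorem.
\end{proof}

Taking all patterns gives the complexity of the whole logic.

\begin{corollary}\label{cor-linear}
Fix $m$ agents, a partial order $\fin$ on $n$ observations and an initial assignment, and consider the models that respect $\fin$.
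\begin{enumerate}
\item If $\fin$ is linear or $m=1$, then model checking is $(\min(m,n)-1)$-EXPSPACE-complete for both \LKD{} and \LCD.
\item Otherwise it is decidable but not elementary for \LKD, and undecidable for \LCD.
\end{enumerate}
For linear orders, the upper bound in item 1 remains valid when only $\min(m,n)$ is fixed.
\end{corollary}

\begin{proof}
In the first case, $\alpha(\Ag)$ is a chain of at most $r=\min(m,n)$ observations for every assignment $\alpha$. So $\max\alpha(G)$ always exists, and if $i\geq1$ is the parent of $j$ then $c_i$ is strictly above $c_j$ in this chain. All ranks are therefore at most $r$, and Theorem~\ref{thm-upper} applies. For the lower bound, take distinct agents $a_1,\ldots,a_r$ and observations $o_1,\ldots,o_r$, each strictly refined by the next. The pattern $\Delta^{o_1}_{a_1}\cdots\Delta^{o_r}_{a_r}\,\U\,\K_{a_1}\cdots\K_{a_r}$ has rank $r$.

In the second case, take agents $a\neq b$ and incomparable observations $o,o'$. The pattern $\Delta^o_a\Delta^{o'}_b\,\U\,(\K_a\K_b)^k$ has rank $2k$, and $\Delta^o_a\Delta^{o'}_b\,\U\,\C_{\{a,b\}}$ has infinite rank. All \LKD{} formulas have finite rank by Proposition~\ref{prop-depth}. We conclude with Theorem~\ref{thm-class}.
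\end{proof}

\section{Conclusion and future work}

For public observation changes and synchronous perfect recall, we showed that the number of exponentials needed to model check a nesting pattern is given by its rank. Common knowledge is decidable on a pattern exactly when, at each ``until'', every group in its scope has a member whose observation is coarsest. This member may differ from one ``until'' to the next. As a result, a fixed chain of observations makes the whole logic elementary, even though the agents' accumulated knowledge need not be ordered.

Our lower bounds concern all formulas that follow a pattern and all models that respect an order, and particular instances may be easier. Rank ignores polarity, and it would be interesting to combine it with the restrictions of~\cite{CL}. Our algorithm also relies on the number of segments being bounded by the size of the formula. It therefore does not cover changes that recur under a fixpoint operator, which we leave for future work.

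\begin{thebibliography}{99}

\bibitem{BMMR}
A.~Barri\`ere, B.~Maubert, A.~Murano and S.~Rubin.
Changing observations in epistemic temporal logic.
arXiv:1805.06881, 2018. Short version in \emph{KR}, 2018.

\bibitem{BMB}
D.~Berwanger, A.~B. Mathew and M.~van den Bogaard.
Hierarchical information and the synthesis of distributed strategies.
\emph{Acta Informatica}, 55, 2018. arXiv:1506.03883.

\bibitem{BFNZ}
B.~Bollig, M.~F\"ugger, T.~Nowak and P.~Zeinaty.
Agent-alternation-free epistemic metric temporal logic with past: Model checking and complexity.
arXiv:2607.13981, 2026.

\bibitem{BDE}
R.~Bozianu, C.~Dima and C.~Enea.
Model checking an epistemic $\mu$-calculus with synchronous and perfect recall semantics.
In \emph{TARK}, 2013. arXiv:1310.6434.

\bibitem{BMM}
L.~Bozzelli, B.~Maubert and A.~Murano.
On the complexity of model checking knowledge and time.
\emph{ACM Transactions on Computational Logic}, 25(1), 2024. Preliminary version in \emph{IJCAI}, pages 1595--1601, 2019.

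\bibitem{CL}
M.~Cohen and A.~Lomuscio.
Non-elementary speed up for model checking synchronous perfect recall.
In \emph{ECAI}, 2010.

\bibitem{EGM}
K.~Engelhardt, P.~Gammie and R.~van der Meyden.
Model checking knowledge and linear time: PSPACE cases.
In \emph{LFCS}, 2007.

\bibitem{FHMV}
R.~Fagin, J.~Y. Halpern, Y.~Moses and M.~Y. Vardi.
\emph{Reasoning about Knowledge}. MIT Press, 1995.

\bibitem{Mey}
R.~van der Meyden.
Common knowledge and update in finite environments.
\emph{Information and Computation}, 140(2):115--157, 1998.

\bibitem{MS}
R.~van der Meyden and N.~V. Shilov.
Model checking knowledge and time in systems with perfect recall.
In \emph{FSTTCS}, pages 432--445, 1999.

\bibitem{PR}
G.~L. Peterson and J.~H. Reif.
Multiple-person alternation.
In \emph{FOCS}, pages 348--363, 1979.

\bibitem{Sav}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
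\emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.

\bibitem{Sto}
L.~J. Stockmeyer.
\emph{The Complexity of Decision Problems in Automata Theory and Logic}.
PhD thesis, MIT, 1974.

\bibitem{VW}
M.~Y. Vardi and P.~Wolper.
Reasoning about infinite computations.
\emph{Information and Computation}, 115(1):1--37, 1994.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem-words}}\label{app}

We consider relations between words of a common length $\ell\geq1$. Positions in $\{0,\ldots,\ell-1\}$ and sets of positions are encoded as binary words. Relations may depend on the input, but the alphabets and the number of variables may not.

A relation is \emph{simple} if a DFA for it can be built from the input in polynomial time. It is $\Sigma_j$ if it is defined by $j$ alternating blocks of word quantifiers, the first existential, followed by a simple relation. It is $\Pi_j$ if its complement is $\Sigma_j$. By products of automata and the prenex rules, both classes are closed under conjunction and disjunction, and both are contained in $\Sigma_{j+1}$. Moreover $\Sigma_j$ is closed under $\exists$, and $\Pi_j$ under $\forall$. This includes quantification over positions, since being a singleton is simple. A block of quantifiers can be merged into one quantifier over a product alphabet. It therefore suffices to find a $\Sigma_{r+1}$ sentence that holds for some $\ell$ iff the input is in $\mathcal L$.

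Let a deterministic one-tape machine decide $\mathcal L$ using fewer than $\exp_{r-1}(n)$ cells, where $n$ is a polynomial in the input length and exceeds that length by at least $2$. Let $N_0=n$ and $N_{j+1}=N_j2^{N_j}$, so that $N_j\geq\exp_j(n)$. For positions $x$ and $y$, let $D_j(x,y)$ mean $y=x+N_j$.

\head{Counters}
We show by induction that $D_j$ is $\Sigma_{j+1}$. The relation $D_0$ is simple. Given sets of positions $Z$ and $Y$ with $x\in Z$, cut the interval $[x,y)$ into \emph{blocks} that start at the elements of $Z$. Read each block as a binary number, least significant bit first, with $Y$ marking the ones. We claim that $D_{j+1}(x,y)$ holds iff there are $Z$ and $Y$ such that:
\begin{enumerate}
\item[(i)] $D_j(x,q)$ holds for some $q\leq y$;
\item[(ii)] $x,y\in Z$, the first block contains only zeros, and the last block is the only one that contains only ones;
\item[(iii)] whenever $x\leq p<q\leq y$ and $D_j(p,q)$:
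\begin{itemize}
\item $p\in Z$ iff $q\in Z$;
\item if $p\in Z$, no position strictly between $p$ and $q$ is in $Z$;
\item if $q<y$, the bits at $p$ and $q$ differ iff all bits before $p$ in the block of $p$ are ones.
\end{itemize}
\end{enumerate}
Indeed, (i), the membership $x\in Z$ and the first two parts of (iii) force the elements of $Z$ in $[x,y]$ to be exactly the positions $x+iN_j$ of that interval. As $y\in Z$, all blocks have length $N_j$. The last part of (iii) says that each block after the first is its predecessor plus one, modulo $2^{N_j}$. By (ii) there are exactly $2^{N_j}$ blocks, so $y=x+N_{j+1}$. Conversely, if $y=x+N_{j+1}$, writing the numbers $0,\ldots,2^{N_j}-1$ in order gives suitable sets $Z$ and $Y$.

Condition (i) is $\Sigma_{j+1}$ and (ii) is simple. Condition (iii) is $\Pi_{j+1}$, since $D_j$ occurs only in its premise and its conclusion is simple. Hence $D_{j+1}$ is $\Sigma_{j+2}$.

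\head{Computations}
Let $N=N_{r-1}$. Write the run of the machine as an infinite word $\gamma=\#\xi_0\#\xi_1\ldots$, where each configuration $\xi_i$ is padded to $N-1$ cells, the control state is attached to the scanned cell, and the halting configuration is repeated forever. There is a function $\eta$, depending only on the machine, such that $\gamma_{p+N}=\eta(\gamma_{p-1},\gamma_p,\gamma_{p+1})$ for all $p\geq1$. Consider the following conditions on a word $u$:
\begin{enumerate}
\item[(a)] for some $q$ with $D_{r-1}(0,q)$, the prefix $u_{\leq q}$ consists of $\#$, the initial configuration padded with blanks, and $\#$;
\item[(b)] $u_q=\eta(u_{p-1},u_p,u_{p+1})$ whenever $1\leq p<q$ and $D_{r-1}(p,q)$;
\item[(c)] the accepting state occurs in $u$.
\end{enumerate}
As $N\geq2$, induction on positions shows that (a) and (b) hold exactly when $u$ is a prefix of $\gamma$ of length greater than $N$. So the input is accepted iff some finite word satisfies (a), (b) and (c). These conditions are respectively $\Sigma_r$, $\Pi_r$ and simple. The sentence stating that such a word exists is therefore $\Sigma_{r+1}$, as required. \qed

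\end{document}
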